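# Maximal Correlations, Geometric Ergodicity, and Bayesian Lassos

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian lasso is fitted by Gibbs sampling, and the usual Monte Carlo standard errors are justified by geometric ergodicity of the sampler. This property was stated by Kyung, Gill, Ghosh and Casella (2010), and has since been established for related scans through drift and minorization conditions. Here we give a short proof that needs neither condition and uses no convergence theorem for Markov chains. Two calculations with chi-squared variables bound two maximal correlations, and the Pythagorean theorem combines the bounds. The proof covers the two-block sampler of the original statement and the three-step samplers used in practice. It holds for every design matrix and every starting value, whenever the posterior is proper.

**Keywords:** Hierarchical Models, Gibbs Sampling, Geometric Ergodicity, Maximal Correlation

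## 1 Introduction

A Bayesian treatment of the lasso attaches a measure of uncertainty to every regression coefficient. These measures are computed from the output of a Markov chain, so their reliability depends on how fast the chain converges. A chain with transition kernel $K$ and stationary distribution $\pi$ is *geometrically ergodic* if there are a finite function $M$ and a constant $\rho<1$ such that

$$\|K^k(x,\cdot)-\pi\|_{\rm TV}=\sup_B|K^k(x,B)-\pi(B)|\le M(x)\rho^k$$

for all starting values $x$ and all $k\ge1$.

### 1.1 The Bayesian Lasso

For a response vector $y\in\mathbb R^n$ and an $n\times p$ matrix $X$, the hierarchy of Park and Casella (2008) is

$$
\begin{aligned}
y\mid\mu,\beta,\sigma^2&\sim N_n(\mu\mathbf 1_n+X\beta,\ \sigma^2I_n),\\
\beta\mid\sigma^2,\tau&\sim N_p\big(0,\ \sigma^2\operatorname{diag}(\tau_1^2,\dots,\tau_p^2)\big),\\
\tau_1^2,\dots,\tau_p^2&\sim\text{iid exponential with rate }\lambda^2/2,
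\end{aligned}\tag{1}
$$

where $\lambda>0$ is fixed. The prior on $\mu$ is flat, and the prior on $\sigma^2$ is proportional to $(\sigma^2)^{-a-1}e^{-b/\sigma^2}$ with $a,b\ge0$. This includes all inverted gamma priors and the default $1/\sigma^2$.

Proposition 4.2 of Kyung *et al.* (2010) states that the Gibbs sampler for (1) with blocks $(\beta,\mu)$ and $(\sigma^2,\tau)$ is geometrically ergodic. Since $\sigma^2$ and $\tau$ are dependent given $(\beta,\mu)$, drawing them jointly and drawing them in turn give different chains. We prove the statement for both.

### 1.2 Earlier Convergence Results

Kyung *et al.* (2010) argued through a oneway random effects model. Khare and Hobert (2013) pointed out that this argument is restricted to $n\ge p$ and is incorrect. They proved geometric ergodicity of the three-step sampler, for any $p$, by constructing a drift function and a minorization on its level sets. Vats (2017) carried this method over to the group and fused lassos, assuming $n\ge3$ in a model without an intercept.

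Rajaratnam *et al.* (2017) introduced a sampler with the different blocks $(\beta,\sigma^2)$ and $\tau$. By a long calculation they showed that its operator is trace class, whereas that of the three-step sampler is not even Hilbert–Schmidt. Lee and Zhang (2024) bounded the mixing time of this blocked sampler by isoperimetric methods. More recently, Mak and Hobert (2026) showed that an $L^2$ spectral gap passes from a full Gibbs sampler to its blocked versions, but need not pass from one blocking to another.

The general devices used below are known. Liu, Wong and Kong (1994) related Gibbs samplers to maximal correlation, and the use of a square integrable kernel to show that the maximal correlation is attained goes back to Rényi (1959). Our Proposition 3.1 is essentially a consequence of the trace class theorem of Rajaratnam *et al.* (2017), but we prove it directly in a few lines. The chain for $\sigma^2$ in Proposition 3.2 was studied for conjugate regression by Rajaratnam and Sparks (2015). We contract it in a fractional moment, as in Diaconis and Freedman (1999), and pass from a coupling to a spectral gap, as in Hairer, Stuart and Vollmer (2014). Multiplying a marginal gap by a conditional gap is an instance of the decompositions treated by Qin (2025). Our contribution is to show that for the lasso each step is short and that together they give the whole theorem.

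### 1.3 Summary

Section 2 records the conditional distributions and defines the samplers. Section 3 gives the two correlation bounds and the main result, Proposition 3.3. Section 4 is a discussion, and the proofs are in the Appendix.

## 2 The Hierarchical Model and Its Gibbs Samplers

Write $\theta=(\mu,\beta)$, $d=p+1$ and $N=n+p+2a$, and let $|\cdot|$ be the Euclidean norm. We use $\tau\in(0,\infty)^p$ as coordinates, in place of the squares $\tau_j^2$. Suppressing the conditioning on $y$, the posterior density of $x=(\theta,\sigma^2,\tau)$ is

$$\pi(x)\propto(\sigma^2)^{-N/2-1}\exp\Big\{-\frac{Q(\theta,\tau)}{2\sigma^2}-\frac{\lambda^2|\tau|^2}{2}\Big\},\tag{2}$$

where

$$Q(\theta,\tau)=2b+|y-\mu\mathbf 1_n-X\beta|^2+\sum_{j=1}^p\frac{\beta_j^2}{\tau_j^2}.$$

Completing the square gives $Q=q_\tau+(\theta-\hat\theta_\tau)'A_\tau(\theta-\hat\theta_\tau)$, where $A_\tau$ is positive definite for every $X$.

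Our only assumption is that (2) is proper. This holds exactly when $N>d$ and $q_\tau>0$ (Appendix 1). For the prior $1/\sigma^2$, it says that the $y_i$ are not all equal.

### 2.1 Conditional Distributions

Let $\phi$ be the standard normal density, and allow chi-squared distributions to have fractional degrees of freedom. From (2) we read off the following.

1. Given $(\sigma^2,\tau)$, we have $\theta\sim N_d(\hat\theta_\tau,\sigma^2A_\tau^{-1})$, so that $(Q-q_\tau)/\sigma^2\sim\chi^2_d$.
2. Given $(\theta,\tau)$, we have $Q/\sigma^2\sim\chi^2_N$.
3. Given $\tau$ alone, we have $q_\tau/\sigma^2\sim\chi^2_{N-d}$.
4. Given $(\theta,\sigma^2)$, the density of $\tau$ is

$$\pi(\tau\mid\theta,\sigma^2)=\prod_{j=1}^p2\lambda\,\phi\Big(\lambda\tau_j-\frac{|\beta_j|}{\sigma\tau_j}\Big).\tag{3}$$

We call these Facts 1–4. The last is the familiar inverse Gaussian distribution of $1/\tau_j^2$, and its constant is checked in Appendix 1. Facts 2 and 4 give two bounds that do not involve the conditioning variables:

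$$\pi(\sigma^2\mid\theta,\tau)\le\frac{c_N}{\sigma^2},\qquad\pi(\tau\mid\theta,\sigma^2)\le\lambda^p,\qquad\text{where }c_N=\sup_{z>0}\frac{z^{N/2}e^{-z}}{\Gamma(N/2)}.\tag{4}$$

### 2.2 Scans

Let $P_\theta$, $P_\sigma$, $P_\tau$ and $P_{\sigma\tau}$ be the kernels that redraw $\theta$, $\sigma^2$, $\tau$ and $(\sigma^2,\tau)$, respectively, given the remaining variables. On functions they act as conditional expectations. They are therefore orthogonal projections on $L^2(\pi)$, whose norm we denote by $\|\cdot\|$. With updates performed from left to right, the samplers are

$$K_0=P_\theta P_{\sigma\tau},\qquad K_1=P_\theta P_\sigma P_\tau,\qquad K_2=P_\theta P_\tau P_\sigma .$$

The first is the two-block sampler of Kyung *et al.* (2010). The other two draw the second block one part at a time.

## 3 The Lasso Gibbs Sampler

There are two sources of dependence to control. The first is between $\tau$ and all the other parameters.

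**Proposition 3.1.** *There is an $\alpha<1$ such that every $h(\theta,\sigma^2)\in L^2(\pi)$ satisfies*

$$\operatorname{Var}\big(E[h\mid\tau]\big)\le\alpha\operatorname{Var}(h).$$

The proof, in Appendix 2, evaluates the moment generating function of $\chi^2_N$ at $1/4$.

The second source is the dependence between $\theta$ and $\sigma^2$ when $\tau$ is fixed. The model is then a conjugate normal regression, and the bound does not depend on the value of $\tau$.

**Proposition 3.2.** *There is a $\gamma<1$, depending only on $d$ and $N$, such that for every $\tau$ and every $g(\sigma^2)$ that is square integrable given $\tau$,*

$$\operatorname{Var}\big(E[g\mid\theta,\tau]\,\big|\,\tau\big)\le\gamma\operatorname{Var}(g\mid\tau).$$

The proof is in Appendix 3. The two propositions together show that a scan contracts mean zero functions in $L^2(\pi)$. By (4), one scan from any starting value produces a distribution bounded by a multiple of $\pi$. This gives the main result, proved in Appendix 4.

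**Proposition 3.3.** *Whenever the posterior of model (1) is proper, the samplers $K_0$, $K_1$ and $K_2$ are geometrically ergodic. For each of them, every $x=(\theta,\sigma^2,\tau)$ and every $k\ge1$,*

$$\|K^k(x,\cdot)-\pi\|_{\rm TV}\le M(x)\,\rho^{k-1},$$

*where*

$$\rho^2=1-(1-\alpha)(1-\gamma)<1,\qquad M(x)=\frac{c_N\lambda^p}{\sigma^2\,\pi(\sigma^2,\tau)}<\infty .$$

Some authors, such as Vats (2017), begin the cycle with a variance. This calls for a different estimate of the first iteration, which we give in Appendix 5. It plays no part in the proof of Proposition 3.3.

**Corollary 3.4.** *The two-block and three-step samplers are geometrically ergodic for every order of the updates.*

It is also common to integrate out $\mu$ before sampling. The posterior then has the form (2) with $y$ and $X$ centered, $\theta=\beta$, $d=p$ and $N=n-1+p+2a$, and the same proofs apply.

## 4 Discussion

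A drift and minorization proof must find one function that controls all the parameters, and then minorize the kernel on its level sets. The argument here treats the two kinds of dependence separately, and each reduces to a property of the chi-squared distribution. The data appear in neither calculation, so the case $p>n$ needs no separate treatment.

The proofs of Propositions 3.1–3.3 use only Facts 1–4 and the inequality $\sum_j\beta_j^2/\tau_j^2\le Q$. They are unchanged if the $|\beta_j|$ are replaced by finitely many norms $|B_j\beta|$, where the matrices $B_j$ have no common nonzero null vector, or if a ridge term is added to $Q$. They therefore cover the group lasso, fused lasso and elastic net priors on $\beta\mid\sigma^2$ of Kyung *et al.* (2010), provided $\beta$ is drawn as one block.

There are two limitations. The constant $\alpha$ comes from compactness, so we obtain no numerical rate. Also, as in the original proposition, the tuning parameter $\lambda$ is held fixed.

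## Appendix

### 1. The Lasso Hierarchy

For completeness we verify two standard facts about the model.

**Propriety.** Integrating $\theta$ out of (2) leaves a function of $\tau$ times $(\sigma^2)^{-(N-d)/2-1}e^{-q_\tau/(2\sigma^2)}$. This is integrable in $\sigma^2$ exactly when $N>d$ and $q_\tau>0$, and it then gives Fact 3. For any $\tau$, we have $q_\tau=0$ exactly when $b=0$ and $y$ is constant. The two conditions are therefore necessary.

Conversely, suppose they hold. Integrating out $\sigma^2$ and using $Q(\theta,\tau)\ge Q(\theta,\mathbf 1_p)/(1+|\tau|^2)$ leaves at most a constant times

$$Q(\theta,\mathbf 1_p)^{-N/2}\,(1+|\tau|^2)^{N/2}e^{-\lambda^2|\tau|^2/2}.\tag{5}$$

This is integrable in $(\theta,\tau)$, and also in $\tau$ for each fixed $\theta$.

**The constant in (3).** We need $I=\int_0^\infty\phi(\lambda t-c/t)\,dt=1/(2\lambda)$ for $c\ge0$, a form of the identity of Andrews and Mallows (1974). The case $c=0$ is clear. For $c>0$, adding $I$ to its transform under $t\mapsto c/(\lambda t)$ gives

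$$2\lambda I=\int_0^\infty(\lambda+c/t^2)\,\phi(\lambda t-c/t)\,dt=1.$$

### 2. Proof of Proposition 3.1

Put $\xi=(\theta,\sigma^2)$. Since $(u-v)^2-u^2/3+v^2/2=(2u-3v)^2/6\ge0$, we have $\phi(u-v)\le e^{v^2/4}\phi(u/\sqrt3)$. Apply this to each factor of (3) and use $\sum_j\beta_j^2/\tau_j^2\le Q$ to get

$$\pi(\tau\mid\xi)\le e^{Q/(4\sigma^2)}\prod_{j=1}^p2\lambda\,\phi(\lambda\tau_j/\sqrt3).$$

By Fact 2, $E[e^{Q/(4\sigma^2)}\mid\tau]=2^{N/2}$. Each factor of the product integrates to $\sqrt3$. Hence

$$\iint\Big(\frac{\pi(\xi,\tau)}{\pi(\xi)\pi(\tau)}\Big)^2\pi(\xi)\pi(\tau)\,d\xi\,d\tau=\iint\pi(\tau\mid\xi)\,\pi(\xi\mid\tau)\,d\xi\,d\tau\le2^{N/2}3^{p/2}.$$

Thus $h\mapsto E[h\mid\tau]$ is an integral operator with a square integrable kernel. Such an operator is compact, and a compact operator on a Hilbert space attains its norm. So among the functions $h(\xi)$ with mean zero and norm one, some $h$ attains $\alpha=\sup\|E[h\mid\tau]\|^2$. For this $h$,

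$$\|h-E[h\mid\tau]\|^2=1-\alpha.$$

If $\alpha=1$, then $h(\xi)$ equals a function of $\tau$ almost everywhere. As $\pi(\xi,\tau)$ is positive on the whole product space, Fubini's theorem makes $h$ constant. This is impossible for a function with mean zero and norm one, so $\alpha<1$. ∎

### 3. Proof of Proposition 3.2

Fix $\tau$, and take all expectations and inner products conditionally on it. By Facts 1 and 2, alternately redrawing $\theta$ and $\sigma^2$ moves $s=\sigma^2$ according to

$$s_k=\frac{q_\tau+s_{k-1}U_k}{V_k},\qquad U_k\sim\chi^2_d,\quad V_k\sim\chi^2_N,\tag{6}$$

with all $U_k$ and $V_k$ independent. The transition operator $T$ of this chain satisfies $\langle g_1,Tg_2\rangle=E\big[E(g_1\mid\theta)\,E(g_2\mid\theta)\big]$, so it is self-adjoint. We must show that $\langle g,Tg\rangle\le\gamma$ when $g$ has mean zero and norm one. By density we may take $g$ bounded and Lipschitz.

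Fix $r$ with $0<r<\min\{1,(N-d)/2\}$. Then $|g(s)-g(\tilde s)|$ is at most a constant times $|s-\tilde s|^r$. Set

$$\gamma=E\,(U_1/V_1)^r=\frac{\Gamma(d/2+r)}{\Gamma(d/2)}\cdot\frac{\Gamma(N/2-r)}{\Gamma(N/2)}.$$

The ratio $\Gamma(z+r)/\Gamma(z)$ is strictly increasing in $z$, and $d/2<N/2-r$, so $\gamma<1$.

Run (6) from two independent stationary values $s_0$ and $\tilde s_0$, using the same $U_k$ and $V_k$. Then $s_k-\tilde s_k=(s_0-\tilde s_0)\prod_{i\le k}U_i/V_i$, and $\tilde s_k$ is independent of $s_0$. Therefore

$$\langle g,T^kg\rangle=E\big[g(s_0)\{g(s_k)-g(\tilde s_k)\}\big]\le C_g\,E|s_0-\tilde s_0|^r\,\gamma^k=C\gamma^k,$$

where $C$ is finite by Fact 3 and the choice of $r$.

The Cauchy–Schwarz inequality gives $\langle g,T^kg\rangle^2\le\langle T^kg,T^kg\rangle=\langle g,T^{2k}g\rangle$. Hence $\langle g,Tg\rangle^k\le\langle g,T^kg\rangle\le C\gamma^k$ whenever $k$ is a power of two. Taking $k$th roots and letting $k\to\infty$ gives $\langle g,Tg\rangle\le\gamma$. ∎

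### 4. Proof of Proposition 3.3

**Contraction.** Let $H=\{u\in L^2(\pi):E[u\mid\tau]=0\}$, the orthogonal complement of the functions of $\tau$. Both $P_\theta$ and $P_\sigma$ fix the functions of $\tau$ and map $H$ into itself.

For $u\in H$, the function $P_\theta u$ depends only on $(\sigma^2,\tau)$ and has mean zero given $\tau$. Applying Proposition 3.2 to it and averaging over $\tau$ gives $\|P_\sigma P_\theta u\|^2\le\gamma\|u\|^2$. The adjoint $P_\theta P_\sigma$ obeys the same bound on $H$. Let $S$ be either of these two products.

Now let $f\in L^2(\pi)$ have mean zero. Then $h=P_\tau f$ is a mean zero function of $(\theta,\sigma^2)$. Write $h=h_1+h_2$, with $h_1=E[h\mid\tau]$ and $h_2\in H$. By the Pythagorean theorem and Proposition 3.1,

$$\|Sh\|^2=\|h_1\|^2+\|Sh_2\|^2\le\|h_1\|^2+\gamma\big(\|h\|^2-\|h_1\|^2\big)\le\{\gamma+(1-\gamma)\alpha\}\|h\|^2=\rho^2\|h\|^2 .$$

Since $\|h\|\le\|f\|$, we have shown that

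$$\|P_\theta P_\sigma P_\tau f\|\le\rho\|f\|,\qquad\|P_\sigma P_\theta P_\tau f\|\le\rho\|f\|.\tag{7}$$

A joint draw of $(\sigma^2,\tau)$ erases their previous values, so $K_0=K_1P_{\sigma\tau}$. Thus also $\|K_0f\|\le\rho\|f\|$.

**The first iteration.** Let $k_1$ and $k_2$ be the transition densities of $K_1$ and $K_2$. Writing each conditional density as a ratio of joint densities gives

$$\frac{k_1(x,\tilde x)}{\pi(\tilde x)}=\frac{\pi(\sigma^2\mid\tilde\theta,\tau)\,\pi(\tau\mid\tilde\theta,\tilde\sigma^2)}{\pi(\sigma^2,\tau)},\qquad\frac{k_2(x,\tilde x)}{\pi(\tilde x)}=\frac{\pi(\tau\mid\tilde\theta,\sigma^2)\,\pi(\sigma^2\mid\tilde\theta,\tilde\tau)}{\pi(\sigma^2,\tau)}.$$

By (4), both ratios are at most $M(x)$. So $K(x,\cdot)\le M(x)\pi(\cdot)$ for $K_1$ and $K_2$. The same holds for $K_0=K_1P_{\sigma\tau}$, because $P_{\sigma\tau}$ preserves $\pi$.

**Conclusion.** Take $f=1_B-\pi(B)$. Put $g=K^{k-1}f$ if $K$ is $K_0$ or $K_1$, and $g=(P_\sigma P_\theta P_\tau)^{k-1}P_\sigma f$ if $K=K_2$. In every case $K^kf=Kg$, where for $K_2$ we use $P_\sigma^2=P_\sigma$. The contraction bounds give $\|g\|\le\rho^{k-1}$. Therefore

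$$|K^k(x,B)-\pi(B)|=|Kg(x)|\le M(x)\int|g|\,d\pi\le M(x)\rho^{k-1}.\qquad∎$$

### 5. Proof of Corollary 3.4

Every three-step scan is a cyclic shift of one of the products in (7), and $P_{\sigma\tau}P_\theta$ is the adjoint of $K_0$. So each of these kernels satisfies $\|K^kf\|\le\rho^{k-1}$ for $f=1_B-\pi(B)$. Let $w_x$ be the density of $K(x,\cdot)$ with respect to $\pi$. Since $|K^kf|\le1$, Hölder's inequality gives

$$|K^{k+1}f(x)|\le\|w_x\|_{L^{3/2}(\pi)}\|K^kf\|_{L^3(\pi)}\le\|w_x\|_{L^{3/2}(\pi)}\,\rho^{2(k-1)/3}.$$

It remains to show that $\int w_x^{3/2}d\pi=E_x[w_x^{1/2}]$ is finite, where $E_x$ is the expectation over one iteration from $x$.

Each update is reversible, so $\pi(x)w_x(\tilde x)$ is the transition density from $\tilde x$ to $x$ of the scan in the opposite order. Let $(s,t)$ be the value of $(\sigma^2,\tau)$ at the moment when $\theta$ is redrawn. In the reversed density, the factors for the variances are bounded by (4) or, for the two-block scan, depend only on $x$. Hadamard's inequality for $\det A_t$ then gives

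$$w_x\le C_x\,\pi(\theta\mid s,t)\le C_x'\,s^{-d/2}\prod_{j=1}^p(1+1/t_j).$$

Either $t=\tau$, or $t$ is drawn from a density of the form (3), whose factors are bounded by $\lambda$. Thus $E_x\prod_j(1+1/t_j)^{3/4}<\infty$.

Either $s=\sigma^2$, or, by Fact 2,

$$1/s=V/Q(\theta,u)\le V(1+|u|^2)/Q(\theta,\mathbf 1_p),$$

with $V\sim\chi^2_N$ independent of $u$. Here $u$ is $\tau$ itself, a draw from $\pi(\tau\mid\theta,\sigma^2)$, or a draw from $\pi(\tau\mid\theta)$. By (3) and (5), $u$ has moments of all orders, and hence so does $1/s$. Hölder's inequality with exponents $3$ and $3/2$ now gives $E_x[w_x^{1/2}]<\infty$. ∎
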